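\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When almost every $n$ will do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In W\"astlund's last-arrival game a selector who does not know $n$ tries to stop on the last of $n$ independent uniform points of $[0,1]$. No strategy wins with probability at least $1/e$ for every $n$. We construct one that does so for all but $\sqrt N/\pi+O(\log N)$ of the numbers $n\leq N$, and prove that every strategy has at least $\sqrt N/\pi-O(\log N)$ exceptions. If the selector may forbid $r$ values of $n$, the best guarantee is $e^{-1}\bigl(1-1/(32r^2)+O(r^{-3}\log r)\bigr)$. Corresponding results hold for the $j$th last point, for each fixed $j$.
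\end{abstract}

\section{Introduction}

In the last-arrival game of W\"astlund \cite{W11}, an adversary picks a number $n\geq1$, and $n$ items then turn up at independent times, uniform in $[0,1]$. A selector who does not know $n$ may accept one item at the moment it turns up, and wins if no item comes after it. Write $p_n$ for the winning probability of a strategy against $n$ items. It is easy to arrange that $p_n\to1/e$, and \cite{W11} contains a deliberately false proof that one can have $p_n\geq1/e$ for all $n$. The true value of the game, found in the same paper, is $\theta_{opt}=0.352917\ldots$.

We determine how much of the false statement can be saved. It is shown in \cite{W11} that $1/e$ can be reached for all $n\leq7$ but not for all $n\leq11$, and the proof of Proposition~3.6 there shows that a threshold strategy falls below $1/e$ infinitely often. We know of no other results on the question. Ours are as follows, with randomized strategies allowed throughout.

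\begin{enumerate}
\item[(1)] Every strategy has $p_n<1/e$ for at least $\sqrt N/\pi-O(\log N)$ of the numbers $n\leq N$. There is a strategy with at most $\sqrt N/\pi+O(\log N)$ exceptions for every $N$, and it can be chosen with $\inf_np_n$ as close to $\theta_{opt}$ as we like.
\item[(2)] The longest block of consecutive numbers, starting at $m$, on which one strategy can reach $1/e$ has length $2\pi\sqrt m+O(1)$. Up to the $O(1)$, long blocks are the only obstruction to reaching $1/e$ on a given set of numbers.
\item[(3)] If the selector may forbid $r$ values of $n$ before the game, the best guarantee is
$$\frac1e\left(1-\frac1{32r^2}+O\left(\frac{\log r}{r^3}\right)\right).$$
The forbidden values have to be spread over $[1,16r^2]$ according to a Marchenko--Pastur law. Forbidding $1,\dots,r$ instead leaves a deficit of order $1/r$.
\end{enumerate}

Section~\ref{S:first} explains informally where the constants come from. In Section~\ref{S:recursion} we reduce the problem to a one-dimensional recursion and analyze it. Section~\ref{S:counting} contains the main theorem, which counts the exceptions at every level close to $1/e$, and in Section~\ref{S:consequences} we deduce (1)--(3).

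\section{First observations} \label{S:first}

It costs little extra to let the target be the $j$th item from the end. We therefore fix $j\geq1$ and assume that $n\geq j$. The last-arrival game is the case $j=1$. The role of $1/e$ is played by
$$v=\frac{j^je^{-j}}{j!},$$
the largest probability with which a Poisson variable can equal $j$. All constants may depend on $j$, and we write $x_+=\max(x,0)$.

A strategy decides on each item from the arrival times so far and from independent random choices. By \emph{candidate $n$} we mean the $(n-j+1)$th item to arrive, which is the right one to accept if there are $n$ items in all. Its arrival time is $T_n$. When there are $n$ items we denote probability by $P_n$, and $(T_j,\dots,T_n)$ then has the density
\begin{equation} \label{density}
\frac{n!}{(j-1)!}(1-t_n)^{j-1},\qquad 0<t_j<\dots<t_n<1.
\end{equation}
A \emph{threshold strategy} is given by numbers $a_n\in[0,1]$, and accepts the first candidate $n$ with $T_n>a_n$. Its winning probability can be bounded in terms of two thresholds only.

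\begin{Prop} \label{P:two}
For a threshold strategy and $n\geq j$,
$$p_{n+1}\leq R_n:=\binom{n+1}ja_n^{n+1-j}(1-a_{n+1})^j.$$
\end{Prop}

\begin{proof}
To win against $n+1$ items we need $T_n\leq a_n$ and $T_{n+1}>a_{n+1}$. Conditioning on $T_{n+1}=t$, we find that this has probability
\begin{equation} \label{Q}
Q_n=\binom{n+1}j\int_{a_{n+1}}^1\min(t,a_n)^{n+1-j}\,j(1-t)^{j-1}\,dt,
\end{equation}
which is at most $R_n$.
\end{proof}

We will compare $p_n$ to a level $\theta$ close to $v$, and call $n$ an \emph{exception} if $p_n<\theta$. Let
$$\theta=ve^{-j\eps},\qquad a_n=1-\frac jn\,e^{z_n},\qquad F_n(z)=e^z-1+\frac1{2n}-\eps.$$
For bounded $z$ and large $n$ we have
\begin{align*}
\log\binom{n+1}j+j\log\frac j{n+1}&=\log v+j-\frac{j(j-1)}{2n}+O(n^{-2}),\\
(n+1-j)\log\left(1-\frac jn\,e^z\right)&=-je^z+\frac{j(j-1)e^z}n-\frac{j^2e^{2z}}{2n}+O(n^{-2}).
\end{align*}
The terms of order $1/n$ add up to $-j/(2n)+O(|z|/n)$. Hence for bounded $z_n$ and large $n$,
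\begin{equation} \label{R}
R_n=\theta\exp\left(j\bigl(z_{n+1}-F_n(z_n)\bigr)+O\left(\frac{|z_n|}n+\frac1{n^2}\right)\right).
\end{equation}

For $j=1$ and $z_n=z_{n+1}=0$ this is about $e^{-1}(1-1/(2n))$, which is the deficit that W\"astlund used to prove $\theta_{opt}<1/e$. Other work on related problems has gone in different directions. Bruss and Yor \cite{BY12} model ignorance of $n$ by processes with proportional increments instead of by an adversary, and Gnedin and Derbazi \cite{GD25} study a last-success problem with a prior on the number of trials. Paindaveine \cite{P26} finds the asymptotic minimax regret for stopping on the last success in Bernoulli trials whose success probability is unknown but bounded away from zero. The $j$th last success with known odds was treated by Bruss and Paindaveine \cite{BP00}.

The rest of this section is informal, and the proofs do not depend on it. Suppose that $p_{n+1}$ were equal to $R_n$. A selector who aims at exactly $\theta$ would follow $z_{n+1}\approx F_n(z_n)$, which for small $z$ resembles the Riccati equation $z'=z^2/2+1/(2x)-\eps$. The substitution $z=-2\psi'/\psi$ turns this into
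$$-2\psi''-\frac\psi{2x}=-\eps\psi,$$
the radial Schr\"odinger equation of the hydrogen atom. At a zero of $\psi$ the function $z$ escapes to $+\infty$, and the selector is stuck. But giving up a single value of $n$ allows $z$ to jump from positive to negative, just as $-2\psi'/\psi$ does at a pole. Exceptions should therefore correspond to zeros of $\psi$.

For $\eps=0$ we have the Bessel solution $\sqrt x\,J_1(\sqrt x)$, with about $\sqrt N/\pi$ zeros below $N$. The bound state with $r$ positive zeros has $\eps=1/(32(r+1)^2)$. Even at $r=0$ this predicts the value $e^{-33/32}\approx0.357$, not far from $\theta_{opt}$. Eigenvalue problems enter in a similar way in second-order minimax estimation, in the work of Levit \cite{L80} and Bickel \cite{B81}.

\section{From strategies to a recursion} \label{S:recursion}

We assume that $|\eps|\leq1$ and fix $A>1$ such that
\begin{equation} \label{A}
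4je^{-A}<ve^{-j}\leq\theta.
\end{equation}
Three more constants will be chosen, in this order: a large $K$, a small $\eta$ and a large integer $n_0$. Implied constants never depend on $\eps$, and in this section they do not depend on $n_0$. The letter $C$ denotes such a constant, not always the same.

\subsection{Comparing two strategies}

The first lemma is a form of the principle behind the canonical thresholds of \cite[Section~3.4]{W11}. We give a direct proof that covers arbitrary strategies.

\begin{Lemma} \label{L:compare}
Let $b$ be a threshold strategy with $b_M=0$, and let $\sigma$ be any strategy. If $p_n(\sigma)\geq p_n(b)$ for $j\leq n<M$, then $p_M(\sigma)\leq p_M(b)$.
\end{Lemma}

\begin{proof}
For either strategy let
\begin{align*}
G_n(s)&=P_n(T_n\leq s,\text{ and all candidates before $n$ are rejected}),\\
H_n(s)&=P_n(T_n\leq s,\text{ and all candidates up to and including $n$ are rejected}).
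\end{align*}
Since $H_n(1)=G_n(1)-p_n$, we have
\begin{equation} \label{HG}
H_n(s)\leq\min\bigl(G_n(s),\,G_n(1)-p_n\bigr).
\end{equation}
For $b$ there is equality, because then $H_n(s)=G_n(\min(s,b_n))$.

Given $T_j,\dots,T_n$, the probability that these candidates are all rejected is the same under $P_n$ and $P_{n+1}$. By \eqref{density} it follows that $G_{n+1}(s)=\int_0^s\kappa(t)\,dH_n(t)$, where
$$\kappa(t)=(n+1)\int_t^s\left(\frac{1-u}{1-t}\right)^{j-1}du=\frac{n+1}j\left(1-t-\frac{(1-s)^j}{(1-t)^{j-1}}\right).$$
The function $\kappa$ is decreasing and vanishes at $t=s$. Integration by parts gives
\begin{equation} \label{GH}
G_{n+1}(s)=\int_0^sH_n(t)\,|\kappa'(t)|\,dt.
\end{equation}
The two strategies have the same $G_j$. If $n<M$ and $G_n^\sigma\leq G_n^b$ pointwise, then $H_n^\sigma\leq H_n^b$ by \eqref{HG}, and $G_{n+1}^\sigma\leq G_{n+1}^b$ by \eqref{GH}. Hence $p_M(\sigma)\leq G_M^\sigma(1)\leq G_M^b(1)=p_M(b)$.
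\end{proof}

\subsection{Winning probabilities of threshold strategies}

Call a threshold strategy \emph{tame} if $a_n=1$ for $n<n_0$ and $|z_n|\leq1$ for $n\geq n_0$. For such a strategy let
$$D_n=\max_{n_0\leq i<n}(z_i-z_n)_+^{n-i+1},$$
with $D_{n_0}=0$. We estimate the loss in Proposition~\ref{P:two} by a union bound similar to that of \cite[Section~4.6]{W11}.

\begin{Lemma} \label{L:lower}
If $n_0$ is large enough, then for every tame strategy and every $n\geq n_0$,
$$p_{n+1}\geq R_n-O\bigl((z_{n+1}-z_n)^2+D_n+n^{-2}\bigr),$$
where the implied constant depends only on $j$.
\end{Lemma}

\begin{proof}
If $a_{n+1}\geq a_n$ then $Q_n=R_n$. Otherwise, for $a_{n+1}\leq t\leq a_n$ we have $a_n^{n+1-j}-t^{n+1-j}\leq n(a_n-a_{n+1})$ and $1-t\leq je/n$. Thus \eqref{Q} gives
$$R_n-Q_n=O\bigl(n^2(a_n-a_{n+1})^2\bigr)=O\bigl((z_{n+1}-z_n)^2\bigr),$$
since $0<n(a_n-a_{n+1})\leq j(e^{z_{n+1}}-e^{z_n})$.

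On the event measured by $Q_n$, the strategy loses only if $T_i>a_i$ for some $i$ with $n_0\leq i<n$. In that case $(a_i,a_n]$ contains $l=n-i+1\geq2$ items. Therefore
$$Q_n-p_{n+1}\leq\sum_{n_0\leq i<n}\binom{n+1}l(a_n-a_i)_+^l.$$
We may assume that $a_n-a_i\leq je/n_0\leq1/16$, so the terms with $i<n/2$ contribute at most $2^{n+1}16^{-n/2}=O(n^{-2})$. For $i\geq n/2$,
$$a_n-a_i=j\left(\frac{e^{z_i}-e^{z_n}}i+\frac{(n-i)e^{z_n}}{in}\right)\leq\frac{2je}n\left((z_i-z_n)_+ +\frac ln\right),$$
and the corresponding term is at most $C^l\bigl(D_n+(l/n)^l\bigr)/l!$. As $l^l/l!\leq e^l$, the sum of these bounds over $l\geq2$ is $O(D_n+n^{-2})$.
\end{proof}

\begin{Cor} \label{C:step}
There is a constant $K\geq1$ such that the following holds for all large $n_0$ and all $n\geq n_0$.
\begin{enumerate}
\item[(a)] A threshold strategy has $p_{n+1}<\theta$ if $|z_n|\leq A$ and
$$z_{n+1}\leq F_n(z_n)-K\left(\frac{|z_n|}n+\frac1{n^2}\right).$$
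\item[(b)] A tame strategy has $p_{n+1}\geq\theta+n^{-2}$ if
$$z_{n+1}\geq F_n(z_n)+K\left(\frac{|z_n|}n+\frac1{n^2}+D_n+(z_{n+1}-z_n)^2\right).$$
\end{enumerate}
\end{Cor}

\begin{proof}
Part (a) follows from Proposition~\ref{P:two} and \eqref{R}. In (b), let $Y$ be the expression that multiplies $K$. By \eqref{R} and Lemma~\ref{L:lower} we have $p_{n+1}\geq\theta\bigl(1+(jK-C)Y\bigr)-CY$, which is at least $\theta+Y$ for large $K$.
\end{proof}

\subsection{Runs}

Fix a positive $\eta\leq1/(200K^2)$, and take $n_0$ so large that $\gamma=\sqrt{2/n_0}$ is at most $\eta$. From now on we assume that $|\eps|\leq\eps_0=1/(10n_0)$. Let
$$\omega(x)=\sqrt{\left(\frac1x-2\eps\right)_+}\,,\qquad\Phi(x)=\frac1{2\pi}\int_0^x\omega(u)\,du,$$
and write $\omega_n=\omega(n)$. The function $\omega$ is positive and decreasing on $(0,L)$, where $L=1/(2\eps)$ if $\eps>0$ and $L=\infty$ otherwise. We call an integer $n$ \emph{admissible} if $n_0\leq n\leq L-n_0$. For admissible $n$,
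\begin{equation} \label{adm}
\omega_n\leq\gamma\qquad\text{and}\qquad\frac1n\leq\gamma\omega_n.
\end{equation}
The second inequality holds because $n^2\omega_n^2\geq n$ if $\eps\leq0$, while $n^2\omega_n^2=n(L-n)/L\geq n_0/2$ if $\eps>0$.

Let $m\leq M$ be admissible. A \emph{run} is a sequence $z_m,\dots,z_M$ with $z_m=-\eta$ and $z_n<\eta$ for $n<M$, generated by one of the following two recursions, in which $q_n=z_n^2+\omega_n^2$. In a \emph{slow} run,
$$z_{n+1}=F_n(z_n)-K\left(\frac{|z_n|}n+\frac1{n^2}\right),$$
and in a \emph{fast} run,
$$z_{n+1}=F_n(z_n)+K\left(\frac{|z_n|}n+\frac1{n^2}+(3\eta)^{n-m+2}+(11Kq_n)^2\right).$$
The run is \emph{complete} if $z_M\geq\eta$. Slow runs will be used to show that exceptions are unavoidable, and fast runs to build strategies.

\begin{Lemma} \label{L:increments}
In every run, for $m\leq n<M$,
\begin{gather}
(3\eta)^{n-m+2}\leq9\cdot2^{m-n}q_n, \label{geometric}\\
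q_n/4\leq z_{n+1}-z_n\leq11Kq_n\leq\sqrt{q_n}/8. \label{increments}
\end{gather}
In particular a run is increasing and stays in $[-\eta,2\eta]$.
\end{Lemma}

\begin{proof}
Since $q_m\geq\eta^2$, \eqref{geometric} holds at $m$. Suppose that \eqref{geometric} holds at $n<M$ and that \eqref{increments} holds at all earlier indices. Then $|z_n|\leq\eta$ and $q_n\leq2\eta^2$. The number
$$F_n(z_n)-z_n=e^{z_n}-1-z_n+\omega_n^2/2$$
lies between $q_n/3$ and $q_n$. By \eqref{adm}, \eqref{geometric} and the choice of $\eta$, the other terms of the recursions satisfy
$$K\left(\frac{|z_n|}n+\frac1{n^2}\right)\leq K\gamma q_n\leq\frac{q_n}{12},\quad K(3\eta)^{n-m+2}\leq9Kq_n,\quad K(11Kq_n)^2\leq\frac{q_n}2.$$
As $11K\sqrt{q_n}\leq1/8$, this proves \eqref{increments} at $n$.

Next, $\omega_n-\omega_{n+1}\leq1/(n^2\omega_n)\leq\gamma^2\omega_n$. So the point $(z_n,\omega_n)$, whose distance from the origin is $\sqrt{q_n}$, moves by at most $\sqrt{q_n}/4$. Hence $q_{n+1}\geq q_n/2$. Since $3\eta\leq1/4$, this gives \eqref{geometric} at $n+1$.
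\end{proof}

\begin{Cor} \label{C:fast}
Suppose that a tame strategy has $-\eta\leq z_n\leq2\eta$ for all $n\geq n_0$, and that $z_m,\dots,z_M$ is a fast run. Then $p_n\geq\theta+n^{-2}$ for $m<n\leq M$.
\end{Cor}

\begin{proof}
Let $m\leq n<M$. The run is increasing, so only indices $i<m$ contribute to $D_n$, and $D_n\leq(3\eta)^{n-m+2}$. Also $(z_{n+1}-z_n)^2\leq(11Kq_n)^2$. Now apply Corollary~\ref{C:step}(b).
\end{proof}

\subsection{The duration of a run}

We show that a complete run of either kind uses up about one unit of $\Phi$. For admissible $m\leq M$ the error is measured by
$$\mu(m,M)=\log\frac Mm+\log\frac{\omega_m}{\omega_M}+|\eps|(M-m),$$
which is nonnegative and additive over adjacent intervals. Notice that
\begin{equation} \label{absorb}
\Phi(M)-\Phi(m)\geq1/2\quad\text{implies}\quad\omega_m\leq2\mu(m,M).
\end{equation}
Indeed, if $\omega_M\leq\omega_m/2$ then $\mu(m,M)\geq\log2\geq\omega_m$, and otherwise $2\mu(m,M)\geq\int_m^M\omega^2\geq\pi\omega_m/2$.

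\begin{Lemma} \label{L:duration}
Every run from $m$ to $M$ satisfies $\Phi(M)-\Phi(m)\leq1+C\mu(m,M)$. A complete run also satisfies $\Phi(M)-\Phi(m)\geq1-C\mu(m,M)$.
\end{Lemma}

The occurrence of $\pi$ in the time an iteration needs to pass a near-tangency is a known phenomenon, see for instance \cite{K01}. Our proof uses Pr\"ufer's angle \cite{P26}, with the logarithmic correction familiar from the Fatou coordinate at a parabolic fixed point.

\begin{proof}
Let
$$\Psi(z,\omega)=2\arctan\frac z\omega+\frac\omega6\log(z^2+\omega^2).$$
Consider one step of the run, and write $z,\omega,q$ for $z_n,\omega_n,q_n$. By \eqref{geometric}, the increment is
$$d=z_{n+1}-z_n=\frac q2+\frac{z^3}6+\xi,\qquad\xi=O\left(q^2+\frac{|z|}n+\frac1{n^2}+2^{m-n}q\right).$$
By \eqref{increments} we have $d=O(q)$, and $y^2+\omega^2\geq q/2$ for $z\leq y\leq z+d$. On this segment the third derivative of $\arctan(y/\omega)$ is $O(\omega/q^2)$, and the second derivative of $\log(y^2+\omega^2)$ is $O(1/q)$.

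Put $E=\omega^2+\omega q+\omega|\xi|/q$. When $z$ is replaced by $z+d$, the first term of $\Psi$ increases by
$$\frac{2\omega d}q-\frac{2\omega zd^2}{q^2}+O(\omega q)=\omega+\frac{\omega z^3}{3q}-\frac{\omega z}2+O(E)=\omega-\frac{\omega z}6+O(E).$$
Here we used $d^2=q^2/4+O\bigl(q(|z|^3+|\xi|)\bigr)$ and $z^3/q=z+O(\omega)$. The second term of $\Psi$ increases by
$$\frac\omega6\left(\frac{2zd}q+O(q)\right)=\frac{\omega z}6+O(E),$$
so the terms in $\omega z$ cancel. Since $\omega|z|\leq q$ and $\omega/(n^2q)\leq1/(n^2\omega)\leq1/n$, we have $E=O(\omega^2+\omega q+1/n+2^{m-n}\omega)$.

It remains to change the second argument. The expression
$$\omega\frac{\partial\Psi}{\partial\omega}=-\frac{2z\omega}{z^2+\omega^2}+\frac\omega6\log(z^2+\omega^2)+\frac{\omega^3}{3(z^2+\omega^2)}$$
is bounded for $z^2+\omega^2\leq1$. Altogether,
\begin{multline*}
\Psi(z_{n+1},\omega_{n+1})-\Psi(z_n,\omega_n)\\
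=\omega_n+O\left(\omega_n^2+\frac1n+\log\frac{\omega_n}{\omega_{n+1}}+\omega_nq_n+2^{m-n}\omega_n\right).
\end{multline*}

We sum over $m\leq n<M$ and write $\mu=\mu(m,M)$. The first three error terms add up to $O(\mu)$. The last two add up to $O(\omega_m)$, because $\sum q_n\leq4(z_M-z_m)\leq12\eta$. Moreover $\sum\omega_n$ differs from $\int_m^M\omega$ by at most $\omega_m$. Hence
$$2\pi\bigl(\Phi(M)-\Phi(m)\bigr)=\Psi(z_M,\omega_M)-\Psi(-\eta,\omega_m)+O(\omega_m+\mu).$$
Here $\Psi(-\eta,\omega_m)=-\pi+O(\omega_m)$ and $\Psi(z_M,\omega_M)\leq\pi$. If the run is complete, then $\Psi(z_M,\omega_M)=\pi+O(\omega_m)$. This proves both inequalities with $C(\omega_m+\mu)$ in place of $C\mu$.

If $\Phi(M)-\Phi(m)\geq1/2$, then \eqref{absorb} lets us drop $\omega_m$. If not, the first inequality is trivial, and for a complete run we have $C(\omega_m+\mu)\geq1/2$. With $n_0$ large enough, $C\omega_m\leq1/4$, so that $\omega_m\leq\mu$ and we can again drop $\omega_m$.
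\end{proof}

\section{Counting the exceptions} \label{S:counting}

From here on constants may depend on $n_0$, which itself depends only on $j$. Let
$$\Delta(N)=\log\bigl(2+\min(N,L)\bigr)+|\eps|\min(N,L).$$
For $\eps\geq0$ the second term is at most $1/2$. When $\eps>0$ we allow $N=\infty$.

\begin{Thm} \label{T:main}
For each $j$ there are $\eps_0>0$ and $C$ such that the following holds whenever $\theta=ve^{-j\eps}$ with $|\eps|\leq\eps_0$.
\begin{enumerate}
\item[(i)] For every strategy and all $0\leq x\leq N$, the number of $n\in(x,N]$ with $p_n<\theta$ is at least $\Phi(N)-\Phi(x)-C\Delta(N)$.
\item[(ii)] There is a threshold strategy such that for every $N$, the number of $n\leq N$ with $p_n<\theta+n^{-2}$ is at most $\Phi(N)+C\Delta(N)$.
\end{enumerate}
\end{Thm}

\subsection{Lower bound}

We first bound the distance from one exception to the next.

\begin{Prop} \label{P:window}
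Let $m<M$ be admissible. If some strategy $\sigma$ has $p_n\geq\theta$ for all $n$ with $m<n<M$, then
$$\Phi(M)-\Phi(m)\leq1+C\mu(m,M).$$
\end{Prop}

\begin{proof}
Let $h=\lceil8A/\eta^2\rceil$. We claim that there is no complete slow run from $m+h+1$ to an index $M'\leq M-h-2$.

Suppose there is one. We extend it to a threshold strategy $b$ as follows. Let $b_n=1$ for $n\leq m$. Let $z$ go in $h$ equal steps from $z_{m+1}=-A$ to $z_{m+h+1}=-\eta$, then follow the run to $z_{M'}$, and then go in $h$ equal steps to $z_{M'+h}=A$. Finally let $b_n=0$ for $n\geq M''=M'+h+1$. Notice that $M''<M$.

We have $p_n(b)=0$ for $n\leq m$, and we check that $p_n(b)<\theta$ for $m<n\leq M''$. To win against $m+1$ items we need an arrival after $b_{m+1}$, so $p_{m+1}(b)\leq je^{-A}<\theta$ by \eqref{A}. Each of the $2h$ equal steps has size at most $\eta^2/8$ and starts from a point with $\eta\leq|z_n|\leq A$, where $F_n(z_n)-z_n\geq\eta^2/3$. We may assume that $K(A+1)/n_0\leq\eta^2/8$. Corollary~\ref{C:step}(a) then applies to these steps, as it does to those of the slow run.

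To win against $M''$ items, $b$ must reject candidate $M''-1$, so at most $j$ items may arrive after $b_{M''-1}$. The number that do is binomial with mean $\lambda\geq je^A\geq2j$. By Chebyshev's inequality and \eqref{A}, $p_{M''}(b)\leq4/\lambda<\theta$.

Lemma~\ref{L:compare} now gives $p_{M''}(\sigma)<\theta$, a contradiction, and the claim follows.

Thus either $M-m\leq2h+3$, or the slow run from $m+h+1$ can be continued to $M-h-2$. By Lemma~\ref{L:duration}, in both cases
$$\Phi(M)-\Phi(m)\leq1+C\mu(m,M)+(2h+3)\omega_m.$$
We may assume that the left side is at least $1$, and then \eqref{absorb} takes care of the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
If $(x,N]$ contains fewer than two admissible numbers, then $\Phi(N)-\Phi(x)=O(1)$ and there is nothing to prove. Otherwise let $m$ and $M$ be the smallest and the largest of them. Then $\Phi(N)-\Phi(x)=\Phi(M)-\Phi(m)+O(1)$. If there are $k$ exceptions strictly between $m$ and $M$, they cut $[m,M]$ into $k+1$ intervals to which Proposition~\ref{P:window} applies. Adding up, we get
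$$\Phi(M)-\Phi(m)\leq k+1+C\mu(m,M).$$
By \eqref{adm} we have $\omega_m/\omega_M\leq M$, so
\begin{equation} \label{muDelta}
\mu(m,M)\leq2\log M+|\eps|M\leq2\Delta(N),
\end{equation}
and the result follows.
\end{proof}

\subsection{A matching strategy}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
Let $a_n=1$ for $n<n_0$, and start a fast run at $n_0$. Whenever a run is completed at an index $M$, start a new fast run at $M+1$. If $\eps>0$, we break off at the last admissible index $N_1=\lfloor L\rfloor-n_0$ and let $z_n=0$ for $n>N_1$. If $\eps\leq0$, let $N_1=\infty$.

By Corollary~\ref{C:fast}, we have $p_n\geq\theta+n^{-2}$ for every admissible $n$ at which no run starts. The number of runs starting in $[n_0,N]$ exceeds by at most one the number of complete runs contained in $[n_0,N]$. These occupy disjoint intervals $[m,M]$, each of which satisfies $1\leq\Phi(M)-\Phi(m)+C\mu(m,M)$. By additivity and \eqref{muDelta}, there are at most $\Phi(N)+O(\Delta(N))$ of them. The numbers below $n_0$ contribute $O(1)$.

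It remains to consider $\eps>0$ and $n>N_1$. For $n\geq L$,
$$F_n(0)=-\frac{n-L}{2nL}\leq-\frac{n-L}{2n^2}\qquad\text{and}\qquad D_n\leq4^{-(n-L)}.$$
If $n\geq L+C\log L$ with $C$ large, then $D_n\leq n^{-2}$ and $n-L\geq4K$, so Corollary~\ref{C:step}(b) applies. Hence only $O(\log L)$ numbers beyond $N_1$ have $p_n<\theta+n^{-2}$. They are counted only if $N>N_1$, and then $\log L=O(\Delta(N))$.
\end{proof}

The strategy does not do badly even where a run starts. By \eqref{R} and Lemma~\ref{L:lower} it has $p_n\geq v-O(\eta+1/n_0)$ for all $n>n_0$, with a constant that depends on neither $\eta$ nor $n_0$. We may therefore assume that these were chosen so that
\begin{equation} \label{shallow}
p_n\geq v-1/100\qquad\text{for all }n>n_0.
\end{equation}

\section{What the selector can achieve} \label{S:consequences}

\subsection{The level $1/e$}

Here we take $\eps=0$, so that $\theta=v$ and $\Phi(x)=\sqrt x/\pi$. For the last part of the next theorem we use from \cite[Theorem~3.5 and Section~4]{W11} that for $j=1$ there is a threshold strategy with $p_n\geq\theta_{opt}$ for all $n$, and that $0.35<\theta_{opt}<0.355$.

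\begin{Thm} \label{T:count}
For fixed $j$ and all $N\geq2$, every strategy has $p_n<v$ for at least $\sqrt N/\pi-O(\log N)$ of the numbers $n\leq N$. There is a strategy that, for all $N\geq2$, has $p_n>v$ for all but $\sqrt N/\pi+O(\log N)$ of them. If $j=1$ and $\delta>0$, this strategy can be chosen with $p_n\geq\theta_{opt}-\delta$ for every $n$, the implied constant then depending on $\delta$.
\end{Thm}

\begin{proof}
The first two statements are contained in Theorem~\ref{T:main}. For the third, let $\sigma$ be W\"astlund's optimal threshold strategy and let $\tau$ be the strategy constructed above. As in the proof of \cite[Theorem~3.7]{W11}, we choose between two strategies by counting early arrivals.

By Proposition~\ref{P:two}, the thresholds of $\sigma$ satisfy $1/3<(n+1)a_n^n\leq(2a_n)^n$, so $a_n>1/6$. Thus neither $\sigma$ nor $\tau$ accepts anything before time $1/6$. Let $X$ be the number of arrivals by then, let $B$ be large, and put $g(x)=(1-x/B)_+$. We follow $\sigma$ with probability $g(X)$, and $\tau$ otherwise.

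Suppose that $n\leq12B$. The expectation of $|g(X)-g(n/6)|$ is at most $\sqrt n/B$, so
$$p_n\geq g(n/6)\,p_n(\sigma)+\bigl(1-g(n/6)\bigr)p_n(\tau)-\sqrt{12/B}.$$
If $n>n_0$, then $p_n(\tau)\geq\theta_{opt}$ by \eqref{shallow}. If $n\leq n_0$, then $g(n/6)\geq1-n_0/B$. In both cases $p_n\geq\theta_{opt}-\delta$ once $B$ is large.

If $n>12B$, then by Hoeffding's inequality $|p_n-p_n(\tau)|\leq P_n(X\leq n/12)\leq e^{-n/72}$. For large $B$ this is smaller than both $\delta$ and $n^{-2}$. Hence $p_n\geq\theta_{opt}-\delta$, and $p_n>1/e$ whenever $p_n(\tau)\geq1/e+n^{-2}$.
\end{proof}

We can also say where the exceptions may be placed. By a \emph{block} of a set $S$ we mean a subset of the form $\{m,m+1,\dots,M\}$ with $m\leq M$.

\begin{Thm} \label{T:sets}
For each $j$ there is a constant $C$ such that the following holds for every set $S$ of integers $n\geq j$.
\begin{enumerate}
\item[(a)] If every block of $S$ has $M-m\leq2\pi\sqrt m-C$, then some threshold strategy has $p_n>v$ for all $n\in S$.
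\item[(b)] If some block of $S$ has $M-m\geq2\pi\sqrt m+C$, then no strategy has $p_n\geq v$ for all $n\in S$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $d=\sqrt M-\sqrt m$. Then
$$\Phi(M)-\Phi(m)=\frac d\pi,\qquad\mu(m,M)=\frac32\log\frac Mm\leq\frac{3d}{\sqrt m},\qquad M-m=2d\sqrt m+d^2.$$
If $m$ is at least a suitable constant $m_1$, the conclusion of Proposition~\ref{P:window} therefore gives $d\leq\pi+O(m^{-1/2})$, that is, $M-m\leq2\pi\sqrt m+O(1)$. This proves (b) for $m\geq m_1$. For smaller $m$ we enlarge $C$ and pass to the part of the block that starts at $m_1$.

In the same way, Lemma~\ref{L:duration} shows that a complete run from $m$ to $M$ has $M-m\geq2\pi\sqrt m-O(1)$. If $C$ is large, the hypothesis of (a) forces all elements of $S$ to exceed $n_0$. Let $a_n=1$ for $n<n_0$, and let $z_n=-\eta$ for all $n\geq n_0$ outside $S$. For each maximal block $\{m,\dots,M\}$ of $S$, start a fast run at $m-1$. It cannot be completed before $M$, so it defines $z_m,\dots,z_M$. Now apply Corollary~\ref{C:fast}.
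\end{proof}

\subsection{Forbidding finitely many values}

Let $\theta^{(r)}$ be the supremum of $\inf\{p_n:n\geq j,\ n\notin V\}$ over all strategies and all sets $V$ of at most $r$ numbers. For $j=1$ we have $\theta^{(0)}=\theta_{opt}$. Let
$$W(u)=\frac2\pi\int_0^u\sqrt{\left(\frac1w-1\right)_+}\,dw,$$
which is the distribution function of the Marchenko--Pastur law with ratio one, scaled to $[0,1]$.

\begin{Thm} \label{T:veto}
For fixed $j$, as $r\to\infty$,
$$\theta^{(r)}=v\left(1-\frac j{32r^2}+O\left(\frac{\log r}{r^3}\right)\right).$$
If $|V|\leq r$ and some strategy has $p_n\geq\theta^{(r)}-r^{-3}$ for all $n\geq j$ outside $V$, then uniformly in $u\geq0$,
$$\bigl|V\cap[1,16r^2u]\bigr|=rW(u)+O(\log r).$$
\end{Thm}

\begin{proof}
Write $\eps=1/(32\rho^2)$ with $\rho$ large. Then
$$L=16\rho^2,\qquad\Phi(x)=\rho\,W\left(\frac x{16\rho^2}\right),\qquad\Phi(\infty)=\rho,\qquad\Delta(\infty)=O(\log\rho).$$
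By Theorem~\ref{T:main}, we have $\theta^{(r)}\geq ve^{-j\eps}$ if $\rho+C\log\rho\leq r$, and $\theta^{(r)}\leq ve^{-j\eps}$ if $\rho-C\log\rho>r$. So $\theta^{(r)}$ corresponds to some $\rho=r+O(\log r)$, which is the first statement.

The level $\theta=\theta^{(r)}-r^{-3}$ also corresponds to some $\rho=r+O(\log r)$, and all exceptions at this level belong to $V$. By Theorem~\ref{T:main}(i), $V$ has at least $\Phi(x)-O(\log r)$ elements in $(0,x]$ and at least $\rho-\Phi(x)-O(\log r)$ in $(x,\infty)$. As $|V|\leq r$, it follows that $|V\cap[1,x]|=\Phi(x)+O(\log r)$. Finally, the derivative of $\rho W(x/(16\rho^2))$ with respect to $\rho$ is $W(w)-2wW'(w)$ at $w=x/(16\rho^2)$. This is bounded, so replacing $\rho$ by $r$ costs $O(\log r)$.
\end{proof}

One might expect that it is best to forbid the smallest numbers, since they give the selector the least information. That choice is much worse.

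\begin{Prop}
For fixed $j$, the supremum over all strategies of $\inf_{n>r}p_n$ is
$$v\left(1-\frac j{2r}+O(r^{-4/3})\right).$$
\end{Prop}

\begin{proof}
By \eqref{R} and Lemma~\ref{L:lower}, the tame strategy with $z_n=0$ for all $n\geq n_0$ has $p_{n+1}\geq v\bigl(1-j/(2n)-O(n^{-2})\bigr)$. This gives the lower bound.

For the upper bound let $s=\lceil cr^{2/3}\rceil$ and choose $\eps$ so that $L=r+2s$. When $r$ is large, $s\leq r$, both $r$ and $r+s$ are admissible, and $\mu(r,r+s)\leq2$. On $[r,r+s]$ we have $\omega^2\geq s/(6r^2)$, so $\Phi(r+s)-\Phi(r)\geq c^{3/2}/16$. If the constant $c$ is large enough, Proposition~\ref{P:window} shows that every strategy has $p_n<ve^{-j\eps}$ for some $n>r$. Since $\eps=1/(2r)+O(r^{-4/3})$, we are done.
\end{proof}

\subsection{Levels above $1/e$}

At a level slightly above $v$ the exceptions have positive density. Taking $\eps=-\beta$ in Theorem~\ref{T:main}, we have $\Phi(N)/N\to\sqrt{\beta/2}/\pi$ and $\Delta(N)/N\to\beta$, which gives the following.

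\begin{Cor}
Fix $j$ and let $\theta=ve^{j\beta}$ with $0<\beta\leq\eps_0$. For every strategy the set $\{n:p_n<\theta\}$ has lower density at least $\sqrt{\beta/2}/\pi-O(\beta)$. For some threshold strategy it has upper density at most $\sqrt{\beta/2}/\pi+O(\beta)$.
\end{Cor}

We have not determined the smallest possible density at levels far from $v$, nor whether the logarithmic error terms in Theorems~\ref{T:count} and~\ref{T:veto} are of the right order.

\end{document}
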